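# Heavy-Tailed Mutations and Submodular Functions: A Short Proof without Local Optima

Claude

*Autonomous unpublished manuscript*

**Abstract.** Heavy-tailed mutation lets an evolutionary algorithm mix small steps with occasional long jumps. Friedrich, Göbel, Quinzan and Wagner show that, with their power-law operator of exponent $\beta>1$, the (1+1) EA finds a $(1/3-\varepsilon/n)$-approximation of any non-negative submodular function in expected time $O(\frac1\varepsilon n^3\log\frac n\varepsilon+n^\beta)$.

We give a short, self-contained proof of this theorem. It consists of one elementary inequality and one drift calculation, and it uses no notion of local optimality. It also yields the better bound $O(n\log\frac n\varepsilon+n^\beta)$, from any initial solution.

Finally, we apply the same argument twice more. The ratio $1/3$ itself is reached in expected time $O(n^{\beta+1})$. For symmetric functions under a matroid constraint, the ratio $1/3-\varepsilon/n$ is reached in expected time $O(n^2\log\frac n\varepsilon)$.

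## 1 Introduction

The mutation operator determines which solutions the (1+1) EA can reach in reasonable time. Standard bit mutation almost never changes many bits at once. Doerr et al. [5] make long jumps more likely by drawing the mutation rate from a power law. Friedrich et al. [7, 8] draw the number of flipped bits from a power law. Their operator $\mathsf{pmut}_\beta$ flips a single bit with constant probability, and all $n$ bits with probability $\Theta(n^{-\beta})$.

These two moves suit submodular maximization. Feige et al. [6] show that an approximate local optimum of a non-negative submodular function, or else its complement, attains nearly a third of the maximum. Building on this, Friedrich et al. [8, Theorem 13] obtain their main result: the (1+1) EA with $\mathsf{pmut}_\beta$ finds a $(1/3-\varepsilon/n)$-approximation in expected time $O(\frac1\varepsilon n^3\log\frac n\varepsilon+n^\beta)$. Qian et al. [14] use the same result of Feige et al. to analyze a variant of GSEMO that evaluates the complement of each offspring.

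### A Shorter Proof

The proof in [8] has four steps.

1. It shifts the objective by a constant to bound the initial value from below, and translates approximation ratios back to the original function.
2. It counts improvements by a factor $1+\varepsilon/n^2$ until an approximate local optimum is found.
3. It invokes the theorem of Feige et al. on such optima.
4. In a second phase, it waits for a flip of all bits.

The last step needs an argument that is not given there. While it waits, the algorithm may accept other offspring, and these need not be approximate local optima.

We replace these steps with one observation about an arbitrary solution (Section 3.1). *Either its complement is a $1/3$-approximation, or the gains of the improving one-bit flips add up to at least twice the amount by which its value falls short of a third of the optimum.* One potential function turns this into a run time bound. There is no shifted objective, no approximate local optimum and no division into phases, and no external theorem is used. The separate constant-probability bound [8, Theorem 15] follows at once.

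The bound improves because every improving flip counts towards the progress. Sections 3.2 and 4 give two further applications, neither of which is needed for the main theorem. Table 1 summarizes the results.

| Problem | Ratio | Friedrich et al. [8] | This paper |
|---|---|---|---|
| unconstrained | $\frac13-\frac\varepsilon n$ | $O(\frac1\varepsilon n^3\log\frac n\varepsilon+n^\beta)$ | $O(n\log\frac n\varepsilon+n^\beta)$ |
| unconstrained | $\frac13$ | no polynomial bound | $O(n^{\beta+1})$ |
| symmetric, one matroid | $\frac13-\frac\varepsilon n$ | $O(\frac1\varepsilon n^4\log\frac n\varepsilon)$ | $O(n^2\log\frac n\varepsilon)$ |

*Table 1. Expected run time of the (1+1) EA with $\mathsf{pmut}_\beta$, for fixed $\beta>1$ and $0<\varepsilon<n/3$.*

### Origins of the Ideas

The tools are known. Lemma 2 is the calculation behind the local search guarantee of Feige et al. [6], with the one-bit gains left in the formula, as in the inequalities of Nemhauser et al. [11]. Neumann and Wegener [12] sum the gains of a family of local moves to analyze evolutionary algorithms on spanning trees, and Reichel and Skutella [16] do so for matroids. Taking the logarithm of the remaining gap is the idea behind the multiplicative drift theorem of Doerr et al. [4].

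Similar summations appear in Roughgarden's smoothness framework [17], and in the analysis by Bachrach et al. [1, Appendix C] of random best responses in games with a submodular potential. Bruggmann and Zenklusen [3] also speed up submodular local search by not insisting on an approximate local optimum.

Our contribution is to combine these tools in one potential that pays for both the short and the long mutations. We know of no earlier proof of the theorem that avoids approximate local optima. Our comparison is with the text of [8]; we have not examined the proofs in its journal version [15].

## 2 Preliminaries

### 2.1 The (1+1) EA with power-law mutation.

We identify bit strings with subsets of a set $V$ of size $n\ge2$. We write $\overline S=V\setminus S$, use $\triangle$ for the symmetric difference, and omit the braces around singletons. We also write $x^+=\max\{x,0\}$.

Fix $\beta>1$ and let $H=\sum_{k=1}^n k^{-\beta}$, so that $H\le\zeta(\beta)=O(1)$. The operator $\mathsf{pmut}_\beta$ draws $k\in\{1,\dots,n\}$ with probability $k^{-\beta}/H$ and flips a uniformly random set of $k$ bits. For a given set $M$ of size $k$, we thus have
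$$
\Pr\big(\mathsf{pmut}_\beta(S)=S\triangle M\big)=\frac1{Hk^\beta\binom nk}. \tag{1}
$$
In particular, each one-bit flip has probability $1/(Hn)$, and the complement has probability $1/(Hn^\beta)$.

The (1+1) EA generates sets $S_0,S_1,\dots$. In step $t$ it mutates $S_t$. The offspring becomes $S_{t+1}$ if its fitness is at least that of $S_t$, and otherwise $S_{t+1}=S_t$. Each step costs one fitness evaluation. Our bounds hold for every $S_0$, and hence also for a random one.

### 2.2 Submodular functions.

A function $f\colon2^V\to\mathbb R_{\ge0}$ is *submodular* if $f(A)+f(B)\ge f(A\cup B)+f(A\cap B)$ for all $A,B\subseteq V$. We call
$$
g_S(v)=f(S\triangle v)-f(S)
$$
the *gain* of $v$ at $S$. By submodularity, adding an element to a superset of $S$ gains no more than adding it to $S$. Likewise, deleting an element from a subset of $S$ gains no more than deleting it from $S$. Adding or deleting one element at a time, we get for all $S,C\subseteq V$
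$$
f(S\cup C)\le f(S)+\sum_{v\in C\setminus S}g_S(v),
\qquad
f(S\cap C)\le f(S)+\sum_{v\in S\setminus C}g_S(v). \tag{2}
$$

### 2.3 Additive drift.

In each proof we call a set *good* if it reaches the target fitness, and *bad* otherwise. Let $T$ be the first time at which $S_t$ is good. The *drift* of a potential $\Phi$ at $S$ is $\mathbb E[\Phi(S_t)-\Phi(S_{t+1})\mid S_t=S]$. We need only the following case of the additive drift theorem.

**Lemma 1 (He and Yao [9]).** *Suppose that $\Phi\ge0$ never increases during a run, and has drift at least $1$ at every bad set. Then $\mathbb E[T]\le\Phi(S_0)$.*

*Proof.* The assumptions give $\Pr(T>t)\le\mathbb E[\Phi(S_t)]-\mathbb E[\Phi(S_{t+1})]$. Sum over $t\ge0$. $\square$

All our potentials are non-increasing functions of the fitness, so they never increase during a run. We may therefore bound the drift from below by counting only the mutations that we choose.

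## 3 Submodular Maximization without Constraints

In this section $f\colon2^V\to\mathbb R_{\ge0}$ is any submodular function. It serves as the fitness, and $\mathrm{OPT}$ denotes its maximum value.

### 3.1 One inequality and one potential suffice.

We first bound the value of any set in terms of the current set, its complement and its one-bit gains.

**Lemma 2.** *For all $S,C\subseteq V$,*
$$
f(C)\le 2f(S)+f(\overline S)+\sum_{v\in S\triangle C}g_S(v).
$$

*Proof.* We have $C=(S\cap C)\cup(C\setminus S)$ and $C\setminus S=(S\cup C)\cap\overline S$. Submodularity and non-negativity therefore give
$$
f(C)\le f(S\cap C)+f(C\setminus S)\le f(S\cap C)+f(S\cup C)+f(\overline S).
$$
Now apply (2). $\square$

This is all that the main theorem requires.

**Theorem 3.** *Let $0<\delta<1/3$. The (1+1) EA with $\mathsf{pmut}_\beta$ finds a set of value at least $(1/3-\delta)\,\mathrm{OPT}$ in an expected number of steps that is at most*
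$$
Hn^\beta+\frac{Hn}2\ln\frac1{3\delta}.
$$

*Proof.* The claim is trivial if $\mathrm{OPT}=0$, so scale $f$ to have $\mathrm{OPT}=1$. Let $d(S)=1/3-f(S)$, so that $S$ is good exactly when $d(S)\le\delta$. Put $\Phi=0$ on good sets, and on bad sets put
$$
\Phi(S)=Hn^\beta+\frac{Hn}2\ln\frac{d(S)}\delta .
$$
Since $d\le1/3$, by Lemma 1 it suffices to show that the drift at every bad set $S$ is at least $1$.

*(Case 1) One of the sets $\overline S$ and $S\triangle v$, $v\in V$, is good.* This set is generated with probability at least $1/(Hn^\beta)$, and then $\Phi$ drops by at least $Hn^\beta$.

*(Case 2) All these sets are bad.* Then $f(\overline S)<1/3$, and Lemma 2 with an optimal $C$ gives
$$
\sum_{v\in V}g_S(v)^+\ge 1-2f(S)-\frac13=2d(S).
$$
A flip of $v$ alone has probability $1/(Hn)$. After selection it leaves a bad set, with $d$ lowered by $g_S(v)^+$. Since $-\ln(1-x)\ge x$ for $x<1$, the drift is at least
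$$
\sum_{v\in V}\frac1{Hn}\cdot\frac{Hn}2\cdot\frac{g_S(v)^+}{d(S)}\ \ge\ 1. \qquad\square
$$

To recover the results of [8], take $\delta=\varepsilon/n$. If $\varepsilon\ge n/3$, every set has the required value. Otherwise, Theorem 3 bounds the expected run time by
$$
O\Big(n\log\frac n\varepsilon+n^\beta\Big).
$$
Since $n\le n^3/\varepsilon$, this implies [8, Theorem 13] for every $\beta>1$. Moreover, $n\ln(n/\varepsilon)\le n^2/\varepsilon$. By Markov's inequality, $O(\frac1\varepsilon n^3+n^\beta)$ evaluations therefore suffice with constant probability, which is [8, Theorem 15].

### 3.2 The error term can be removed.

If we also count flips of $n-1$ bits, the same two cases give the ratio $1/3$ with no loss.

**Theorem 4.** *The (1+1) EA with $\mathsf{pmut}_\beta$ finds a set of value at least $\mathrm{OPT}/3$ in at most $H(n^{\beta+1}+n^2)$ expected steps.*

*Proof.* Again let $\mathrm{OPT}=f(C)=1$ and $d(S)=1/3-f(S)$. Now $S$ is good when $d(S)\le0$. Put $\Phi=0$ on good sets and $\Phi(S)=Hn^{\beta+1}+3Hn^2d(S)$ on bad sets. We check that the drift at a bad set $S$ is at least $1$.

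*(Case 1) Some set at Hamming distance $1$, $n-1$ or $n$ from $S$ is good.* By (1) it is generated with probability at least $1/(Hn^{\beta+1})$, and then $\Phi$ drops by at least $Hn^{\beta+1}$.

*(Case 2) All these sets are bad.* Let $G=\sum_v g_S(v)^+$ and $a=d(\overline S)>0$. Lemma 2 gives $G\ge2d(S)+a>a$. The one-bit neighbors of $\overline S$ are bad, so $g_{\overline S}(v)<a$ for all $v$. Applying the second inequality of (2) to both $S$ and $\overline S$, we obtain
$$
\begin{aligned}
1&\le f(S\cap C)+f(\overline S\cap C)\le f(S)+G+f(\overline S)+na\\
&\le \tfrac23+G+(n-1)a\le\tfrac23+nG.
\end{aligned}
$$
Hence $G\ge1/(3n)$, and the one-bit flips contribute a drift of $3Hn^2\cdot G/(Hn)\ge1$.

The claim follows from Lemma 1 and $d\le1/3$. $\square$

## 4 Symmetric Functions under a Matroid Constraint

We now let $f\colon 2^V\to\mathbb R_{\ge0}$ be submodular and *symmetric*, that is, $f(S)=f(\overline S)$ for all $S$. Let $(V,\mathcal I)$ be a matroid with rank function $r$, and redefine $\mathrm{OPT}=\max_{C\in\mathcal I}f(C)$. See Oxley [13] for the basic facts on circuits and spans used below. As in [8], the fitness of $S$ is $f(S)$ if $S\in\mathcal I$, and it is the negative integer $r(S)-|S|$ otherwise.

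A single flip may now violate the constraint, so we group the flips into feasible moves. The next lemma is a standard exchange property (see Brualdi [2] and Lee et al. [10, Theorem 1]). We include a proof by Hall's marriage theorem.

**Lemma 5.** *For $S,C\in\mathcal I$, there is a partition $\mathcal P$ of $S\triangle C$ such that $S\triangle M\in\mathcal I$ for all $M\in\mathcal P$. Each part is a singleton, or a pair $\{u,v\}$ with $u\in S$ and $v\in C$.*

*Proof.* Let $B$ consist of those $v\in C\setminus S$ for which $S\cup v$ is dependent. For $v\in B$, let $N(v)$ be the set of elements of $S\setminus C$ on the unique circuit of $S\cup v$. Then $S\triangle\{u,v\}\in\mathcal I$ for each $u\in N(v)$.

For $X\subseteq B$, let $N(X)=\bigcup_{v\in X}N(v)$. The set $X\cup(S\cap C)\subseteq C$ is independent and is spanned by $N(X)\cup(S\cap C)$. Thus $|X|\le|N(X)|$. By Hall's theorem, we can pair the elements $v\in B$ with distinct elements $u\in N(v)$. The remaining elements of $S\triangle C$ become singletons. Each of them is a deletion or a feasible addition. $\square$

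With these moves in place of one-bit flips, the proof of Theorem 3 carries over.

**Theorem 6.** *Let $0<\delta<1/3$ and $w=2^\beta Hn^2$. The (1+1) EA with $\mathsf{pmut}_\beta$ finds an independent set of value at least $(1/3-\delta)\,\mathrm{OPT}$ in an expected number of steps that is at most*
$$
Hn^2+w+\frac w3\ln\frac1{3\delta}.
$$

*Proof.* A dependent set has an element whose deletion preserves the rank, and hence raises the fitness. There are at most $n$ negative fitness values, so an independent set is reached in at most $n\cdot Hn$ expected steps. From then on, only independent sets are accepted.

If $\mathrm{OPT}=0$, we are done. Otherwise, scale $f$ so that $\mathrm{OPT}=f(C)=1$ with $C\in\mathcal I$, and let $d(S)=1/3-f(S)$. For independent $S$, put $\Phi(S)=0$ if $d(S)\le\delta$, and $\Phi(S)=w+\frac w3\ln\frac{d(S)}\delta$ otherwise.

Fix a bad independent set $S$ and take $\mathcal P$ from Lemma 5. Write $\gamma(M)=f(S\triangle M)-f(S)$. For a pair $M=\{u,v\}$, submodularity applied to $S$ and $S\triangle M$ gives $\gamma(M)\ge g_S(u)+g_S(v)$. Lemma 2 and symmetry therefore yield
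$$
\sum_{M\in\mathcal P}\gamma(M)^+\ \ge\sum_{v\in S\triangle C}g_S(v)\ \ge\ 1-3f(S)=3d(S).
$$

By (1), each move $M\in\mathcal P$ has probability at least $1/w$. If one of them leads to a good set, it lowers $\Phi$ by at least $w$, so the drift is at least $1$. If none does, the drift is at least
$$
\sum_{M\in\mathcal P}\frac1w\cdot\frac w3\cdot\frac{\gamma(M)^+}{d(S)}\ \ge\ 1.
$$
We conclude by applying Lemma 1 from the first independent set onwards. $\square$

For $\delta=\varepsilon/n$, the bound is $O(n^2\log\frac n\varepsilon)$. This implies the bound $O(\frac1\varepsilon n^4\log\frac n\varepsilon)$ of [8, Section 5].

## 5 Conclusions

The approximation guarantee of the (1+1) EA with $\mathsf{pmut}_\beta$ follows from an inequality that holds at every search point, so the analysis never has to locate a local optimum. This shortens the proof and lowers the run time bound. For fixed $\varepsilon$ and $\beta$, the unconstrained bound is $O(n^\beta)$, the order of the waiting time for one flip of all bits. We prove no matching lower bound, and we leave open whether the exact ratio $1/3$ is also reached in expected time $O(n^\beta)$.

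## References

1. Y. Bachrach, V. Syrgkanis, É. Tardos, M. Vojnović. Strong price of anarchy and coalitional dynamics. arXiv:1307.2537, 2013.
2. R. A. Brualdi. Comments on bases in dependence structures. *Bulletin of the Australian Mathematical Society* 1, 1969.
3. S. Bruggmann, R. Zenklusen. Submodular maximization through the lens of linear programming. arXiv:1711.11316, 2017.
4. B. Doerr, D. Johannsen, C. Winzen. Multiplicative drift analysis. *Algorithmica* 64, 2012.
5. B. Doerr, H. P. Le, R. Makhmara, T. D. Nguyen. Fast genetic algorithms. *GECCO*, 2017.
6. U. Feige, V. S. Mirrokni, J. Vondrák. Maximizing non-monotone submodular functions. *SIAM Journal on Computing* 40, 2011.
7. T. Friedrich, A. Göbel, F. Quinzan, M. Wagner. Heavy-tailed mutation operators in single-objective combinatorial optimization. *PPSN*, 2018.
8. T. Friedrich, A. Göbel, F. Quinzan, M. Wagner. Evolutionary algorithms and submodular functions: Benefits of heavy-tailed mutations. arXiv:1805.10902, 2018.
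9. J. He, X. Yao. Drift analysis and average time complexity of evolutionary algorithms. *Artificial Intelligence* 127, 2001.
10. J. Lee, V. S. Mirrokni, V. Nagarajan, M. Sviridenko. Non-monotone submodular maximization under matroid and knapsack constraints. *STOC*, 2009.
11. G. L. Nemhauser, L. A. Wolsey, M. L. Fisher. An analysis of approximations for maximizing submodular set functions I. *Mathematical Programming* 14, 1978.
12. F. Neumann, I. Wegener. Randomized local search, evolutionary algorithms, and the minimum spanning tree problem. *Theoretical Computer Science* 378, 2007.
13. J. Oxley. *Matroid Theory*, 2nd edition. Oxford University Press, 2011.
14. C. Qian, Y. Yu, K. Tang, X. Yao, Z.-H. Zhou. Maximizing submodular or monotone approximately submodular functions by multi-objective evolutionary algorithms. arXiv:1711.07214, 2017.
15. F. Quinzan, A. Göbel, M. Wagner, T. Friedrich. Evolutionary algorithms and submodular functions: Benefits of heavy-tailed mutations. *Natural Computing* 20(3), 561–575, 2021.
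16. J. Reichel, M. Skutella. Evolutionary algorithms and matroid optimization problems. *GECCO*, 2007.
17. T. Roughgarden. Intrinsic robustness of the price of anarchy. *STOC*, 2009.
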